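# Estimating the Stability of Large Systems: Polynomial Sample Complexity and a Sharp Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of a system is the smallest Kullback–Leibler shift that pushes its expected cost past a threshold. When the cost is a total over $N$ periods or components, stability typically grows linearly in $N$, and the plug-in estimator needs exponentially many observations. We study when this cost can be avoided if only the totals are observed. For independent components and for uniformly mixing Markov paths, polynomially many observations suffice to estimate stability per component to any fixed accuracy. In the independent case we determine the degree of the polynomial up to an additive constant. For loss networks on bounded-degree graphs we prove a sharp transition. The sample complexity is polynomial when the shifts considered stay below the tree uniqueness threshold, and exponential as soon as they may cross it. The lower bound is information-theoretic and uses no complexity assumption.

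## 1 Introduction

Before adopting a policy or a network design, an analyst wants to know how far the environment can drift before the cost becomes unacceptable. Namkoong, Ma and Glynn [16] measure this by the *stability* $I$, the least KL divergence of a shift that raises the mean of the cost $R$ to a given threshold. Given i.i.d. costs $R_1,\dots,R_n$, they show that a dual plug-in estimator is minimax optimal over distributions with Gamma-like tails.

Their analysis holds the system fixed. Operational costs, however, are totals: delay summed over a horizon, as in their queueing study, or load summed over a network. If $R$ has $N$ summands and the threshold is a fixed percentage above the mean, then $I$ is typically of order $N$. The plug-in estimator is infinite unless some observation reaches the threshold, and by Chernoff's bound this has probability at most $ne^{-I}$. It therefore needs $e^{\Omega(N)}$ observations. We ask whether this cost is intrinsic.

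**Main contributions.** We keep the observation model of [16], in which only totals are recorded. We also keep its assumption that the worst-case exponential tilt is at most some $\bar\lambda>0$. Let $\mathfrak M_n$ be the minimax error for $I/N$.

For sums of independent $[0,1]$-valued costs with unknown, possibly different laws, we prove

$$
\mathfrak M_n\asymp \frac{\tanh^k(\bar\lambda/4)}{k}
\qquad\text{whenever}\qquad
C^k\Big(\frac Nk\Big)^{k-2}\le n\le\Big(\frac{N}{4(k+1)}\Big)^{k-1}. \tag{1}
$$

Here $k\ge2$, and the constants depend only on $\bar\lambda$. The risk is thus a staircase: each further factor of about $N$ in sample size reveals one more cumulant and multiplies the error by about $\tanh(\bar\lambda/4)$. Our estimator is explicit. It also has polynomial sample complexity for cumulative costs of uniformly mixing Markov chains, at every $\bar\lambda$.

Our main result concerns interacting components. Consider a hard-core loss network with activity $a$ on an unknown graph of maximum degree $\Delta\ge3$. Assume that $a$ is below the tree uniqueness threshold $a_c=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$. For small fixed $\varepsilon$, the number of observations needed for error $\varepsilon$ is

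$$
n^\star(\varepsilon)=
\begin{cases}
N^{O(\log(1/\varepsilon))} & \text{if } ae^{\bar\lambda}<a_c,\\
e^{\Theta(N)} & \text{if } ae^{\bar\lambda}>a_c .
\end{cases} \tag{2}
$$

The data come from the same subcritical systems in both cases. Only the size of the contemplated shift differs.

**Related work.** The limited range of empirical rate-function estimators is studied in [9, 18], and the exponential cost of reweighting in [5, 23]. These works analyze particular estimators. Harris and Kolmogorov [13] also observe only totals, but may sample at every tilt. Estimating free energies from cumulants is established practice in physics [14], and high cumulants have been used to infer Lee–Yang zeros and large deviations [7]. We know of no minimax theory for these methods.

Our upper bound is a statistical version of Barvinok's interpolation method [2], combined with classical resummation by conformal maps. For networks it uses the zero-free region of Peters and Regts [17].

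Moment matching is known to make long sums hard to distinguish [6, 10]. Our lower bound in (1) uses Chebyshev nodes, as in [8], and a Krawtchouk identity of the kind used in [19].

The value $a_c$ is the known threshold for *computing* the partition function of a *given* graph, assuming $\mathrm{NP}\ne\mathrm{RP}$ [11, 20, 21, 22]. To obtain an unconditional statistical threshold, we combine the gadgets from those hardness proofs with the parity construction of Cai, Fürer and Immerman [4]. Atserias and Dawar [1] used locally satisfiable parity systems in a similar way to prove unconditional inapproximability in logic.

## 2 Stability

**Dual reformulation.** For a cost $R\sim P$ with values in $[0,N]$, write

$$
M_P(z)=\mathbb E_P[e^{zR}],\qquad f_P=\frac1N\log M_P,\qquad
J_y(P)=\frac1N\inf_Q\{D_{\rm kl}(Q\|P):\mathbb E_Q[R]\ge Ny\}.
$$

Call $y$ *admissible* for $P$ if $y\le f_P'(\bar\lambda)$, that is, if the optimal tilt is at most $\bar\lambda$. Donsker–Varadhan duality [16, Lemma 1] then gives

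$$
J_y(P)=\max_{0\le\lambda\le\bar\lambda}\{\lambda y-f_P(\lambda)\}\in[0,\bar\lambda]. \tag{3}
$$

Both sides vanish when $y\le f_P'(0)$. For a class $\mathcal P$, define

$$
\mathfrak M_n(\mathcal P)=\sup_y\ \inf_{\widehat J}\ \sup_{P\in\mathcal P:\ y\text{ admissible}}\mathbb E_P\big|\widehat J(R_1,\dots,R_n)-J_y(P)\big|.
$$

Let $n^\star(\varepsilon)$ be the least $n$ with $\mathfrak M_n\le\varepsilon$. We study three classes.

**Example 1 (Independent components).** $\mathcal P_N^{\rm ind}$ consists of the laws of $X_1+\dots+X_N$, where the $X_t\in[0,1]$ are independent.

**Example 2 (Markov paths).** Fix an integer $\ell\ge1$ and $\Gamma\ge1$. Let $\xi_1,\dots,\xi_N$ be a possibly inhomogeneous Markov chain on any state space. Assume that, for all $x$ and $t\le N-\ell$, the law of $\xi_{t+\ell}$ given $\xi_t=x$ has a density in $[1/\Gamma,\Gamma]$ with respect to a probability measure $\mu_t$. The class $\mathcal P_N^{\rm path}$ consists of the laws of $\sum_tX_t$, where $X_t\in[0,1]$ is a function of $\xi_t$. Every finite irreducible aperiodic chain qualifies for some $\ell$ and $\Gamma$.

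**Example 3 (Loss networks).** Calls arrive at rate $a$ at each vertex of a graph $G$. A call is accepted if that vertex and its neighbors are idle, and it lasts an exponential time of mean one [15]. In steady state the busy vertices follow the *hard-core law*: an independent set $S$ has probability $a^{|S|}/Z_G(a)$, where

$$
Z_G(z)=\sum_{S\text{ independent}}z^{|S|}.
$$

The cost is $R=|S|$, so $M_P(z)=Z_G(ae^z)/Z_G(a)$. For fixed $\Delta\ge3$ and $0<a<a_c$, the class $\mathcal P_N^{\rm net}$ consists of these laws over all graphs with $N$ vertices and maximum degree at most $\Delta$.

**Statistical estimation.** The data determine $f_P$ accurately only near the origin. We extend it to $[0,\bar\lambda]$ by analytic continuation.

**Definition 1.** Let $\Omega\subsetneq\mathbb C$ be a simply connected domain that contains $[0,\bar\lambda]$ and is symmetric about the real axis. We call $\Omega$ *zero-free* for $P$ if $M_P$ does not vanish on it.

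Let $\varphi$ map the unit disc conformally onto $\Omega$, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry it maps $(-1,1)$ increasingly onto $\Omega\cap\mathbb R$. Put $\rho=\varphi^{-1}(\bar\lambda)\in(0,1)$. If $\Omega$ is zero-free, then

$$
f_P(\varphi(w))=\sum_{j\ge1}\gamma_jw^j,\qquad |w|<1 .
$$

Let $\widehat M$ be the empirical moment generating function. Let $\widehat\gamma_j$ be the $j$th Taylor coefficient of $N^{-1}\log\widehat M(\varphi(w))$ at zero. It is a fixed linear combination of the first $j$ sample cumulants. Our estimator is

$$
\widehat J_{y,k}=\bar\lambda\wedge\max_{0\le w\le\rho}\Big\{y\varphi(w)-\sum_{j=1}^k\widehat\gamma_jw^j\Big\}. \tag{4}
$$

## 3 Convergence results

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\bar\lambda$, $\Omega$ and the fixed class parameters, but not on $N$, $n$, $k$ or $P$.

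**Theorem 1.** *There is a constant $C=C(\Omega,\bar\lambda)$ with the following property. Let $\Omega$ be zero-free for a law $P$ on $[0,N]$. Let $2\le k\le N$, $\delta\in(0,1)$ and $n\ge\delta^{-1}C^k(N/k)^{k-2}$. With probability at least $1-\delta$, simultaneously for all admissible $y$,*

$$
|\widehat J_{y,k}-J_y(P)|\le\frac{\rho^k}{k}+\sum_{j>k}|\gamma_j|\rho^j .
$$

The proof is in Appendix A.1. To apply the theorem we need zero-free domains that do not shrink as $N$ grows.

**Lemma 1.**

1. *The strip $|\operatorname{Im}z|<\pi$ is zero-free for $\mathcal P_N^{\rm ind}$. For this domain, $\varphi(w)=4\operatorname{artanh}w$ and $0\le\gamma_j\le4/j$.*
2. *For every $\bar\lambda$, the class $\mathcal P_N^{\rm path}$ has a bounded zero-free domain independent of $N$.*
3. *If $ae^{\bar\lambda}<a_c$, so does $\mathcal P_N^{\rm net}$.*

**Theorem 2.** *Let $2\le k\le N$ and $n\ge C^k(N/k)^{k-2}$. Then*

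$$
\mathfrak M_n(\mathcal P_N^{\rm ind})\le C\,\frac{\tanh^k(\bar\lambda/4)}k .
$$

*Moreover, $\mathfrak M_n(\mathcal P_N^{\rm path})\le Ce^{-ck}$. If $ae^{\bar\lambda}<a_c$, then also $\mathfrak M_n(\mathcal P_N^{\rm net})\le Ce^{-ck}$. The estimator (4) attains each bound.*

Lemma 1 and Theorem 2 are proved in Appendices A.2 and A.3.

## 4 Fundamental hardness

For independent components, the estimator (4) is optimal on every step of the staircase.

**Theorem 3.** *Let $k\ge2$, $N\ge4(k+1)$ and $n\le\big(N/(4(k+1))\big)^{k-1}$. Then*

$$
\mathfrak M_n(\mathcal P_N^{\rm ind})\ge c\,\frac{\tanh^k(\bar\lambda/4)}k .
$$

The proof is in Appendix B.1. Theorems 2 and 3 give (1). To restate them as a sample complexity, let $k_\varepsilon$ be the least $k\ge2$ with $\tanh^k(\bar\lambda/4)/k\le\varepsilon$. For small fixed $\varepsilon$ and large $N$,

$$
n^\star(\varepsilon)=N^{k_\varepsilon+O(1)},
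$$

where the $O(1)$ term is bounded independently of $\varepsilon$. Taking instead $\varepsilon=1/N$ means estimating the unnormalized stability to within one. For this,

$$
\log n^\star(1/N)=(1+o(1))\,\frac{\log^2N}{\log\coth(\bar\lambda/4)} .
$$

Since $\mathcal P_N^{\rm ind}\subset\mathcal P_N^{\rm path}$, the sample complexity for Markov paths is $N^{\Theta(\log(1/\varepsilon))}$.

For networks, the condition in Theorem 2 is sharp.

**Theorem 4.** *Let $\Delta\ge3$ and $0<a<a_c<ae^{\bar\lambda}$. There is $c>0$ such that, for all large $N$ and all $n\le e^{cN}$,*

$$
\mathfrak M_n(\mathcal P_N^{\rm net})\ge c .
$$

Exponentially many observations always suffice. On $[0,\bar\lambda]$, both $\widehat M$ and $M_P$ are at least one. They differ by at most $e^{\bar\lambda N}$ times the Kolmogorov distance between the empirical and true laws. Substituting $\widehat M$ into (3) therefore gives expected error at most $Ce^{\bar\lambda N}/\sqrt n$. Together with Theorems 2 and 4, this proves (2).

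Theorem 4 rests on a combinatorial construction.

**Proposition 1.** *Let $\Delta\ge3$ and $b>a_c$. There is $c>0$ such that, for all large $N$, there are graphs $G_0,G_1$ on $N$ vertices with these properties:*

1. *Each has maximum degree at most $\Delta$ and at least $N/2$ isolated vertices.*
2. *They have equally many independent sets of each size $j\le cN$.*
3. *$Z_{G_0}(b)\ge e^{cN}Z_{G_1}(b)$.*

The two graphs encode systems of parity equations. One system is satisfiable and the other is far from satisfiable, but their small subsystems are isomorphic. Above $a_c$, the network can store bits in its phases, and its partition function detects satisfiability. Below $a_c$, zero-freeness turns property 2 into exponential closeness of the two cost distributions. Appendices B.2 and B.3 give the details.

## 5 Discussion

For independent or mixing components, a threshold that is exceeded with exponentially small probability does not force exponential sample complexity. In loss networks, the exponential cost appears when the shift can carry the system through a phase transition.

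Theorem 4 is a worst-case statement, and it depends on recording only costs. From $O(\log N)$ full configurations one could recover the graph, since nonadjacent vertices are jointly busy with probability bounded below. The remaining obstacle would then be the computational one of [20, 21].

We have not settled the critical case $ae^{\bar\lambda}=a_c$. For Markov paths and subcritical networks, we have not identified the best constant in the exponent of $N$. The estimator also requires a known zero-free domain.

## A Proof of convergence results

We use Carathéodory's inequality repeatedly. If $g$ is holomorphic on the unit disc, $g(0)=0$ and $\operatorname{Re}g\le D$, then every Taylor coefficient of $g$ has modulus at most $2D$. Note also that $\operatorname{Re}f_P(z)\le|z|$, because $0\le R\le N$.

### A.1 Proof of Theorem 1

**Variance near the origin.** Choose $r_0$ with $\{|z|<2r_0\}\subset\Omega$. Carathéodory's inequality on this disc gives

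$$
|f_P(z)-f_P'(0)z|\le2|z|^2/r_0\qquad(|z|\le r_0).
$$

Hence, for $|z|\le r_0/2$,

$$
\frac{M_P(2\operatorname{Re}z)}{|M_P(z)|^2}\le e^{12N|z|^2/r_0}.
$$

The function $U(w)=\widehat M(\varphi(w))/M_P(\varphi(w))-1$ is holomorphic on the unit disc, has mean zero, and vanishes at $0$. By the last display there are $r_1\in(0,1)$ and $C_1$, depending only on $\Omega$, such that

$$
\mathbb E|U(w)|^2\le e^{C_1N|w|^2}/n\qquad(|w|\le r_1).
$$

Put $r=\frac{r_1}2\sqrt{k/N}\le\frac12$. Since $|U|^2$ is subharmonic, its maximum on $|w|\le r$ is at most three times its average on $|w|=2r$. By Markov's inequality, with probability at least $1-\delta$,

$$
\sup_{|w|\le r}|U(w)|\le\eta:=\Big(\frac{3e^{C_1k}}{n\delta}\Big)^{1/2}.
$$

If $C$ is large, the hypothesis on $n$ gives $\eta\le1/2$.

**Error in the coefficients.** On this event, $\widehat\gamma_j-\gamma_j$ is the $j$th coefficient of $N^{-1}\log(1+U)$, and $|\log(1+U)|\le2\eta$ on $|w|\le r$. Cauchy's estimate gives

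$$
\sum_{j\le k}|\widehat\gamma_j-\gamma_j|\le\frac{4\eta}{Nr^k}
=\frac{4\eta}{k}\Big(\frac2{r_1}\Big)^k\Big(\frac Nk\Big)^{(k-2)/2}
\le\frac{4\sqrt3}{k}\Big(\frac{4e^{C_1}}{r_1^2C}\Big)^{k/2}.
$$

For large $C$ this is at most $\rho^k/k$. Now substitute $\lambda=\varphi(w)$ in (3). The objectives in (3) and (4) differ by at most $\rho^k/k+\sum_{j>k}|\gamma_j|\rho^j$, uniformly in $w\in[0,\rho]$ and $y$. Truncating at $\bar\lambda$ cannot increase the error. ∎

### A.2 Proof of Lemma 1

**Independent components.** Both $f_P$ and $\gamma_j$ are averages over the components, so it suffices to treat one variable $X\in[0,1]$. If $|\operatorname{Im}z|<\pi$, then $e^{z(X-1/2)}$ has positive real part. Thus $M(z)=\mathbb E e^{zX}\ne0$. The map $\varphi(w)=2\log\frac{1+w}{1-w}$ takes the disc onto this strip.

For the coefficient bound we use a monotonicity property familiar from the theory of hyperbolically completely monotone functions [3]. Since $\gamma_j$ is continuous in the moments of $X$, we may assume that $X$ lies in a compact subinterval of $(0,1)$. Then $\operatorname{Im}M(z)>0$ for $0<\operatorname{Im}z\le\pi$.

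It follows that $\operatorname{Im}\log M(\varphi(w))$ is a bounded harmonic function, odd under conjugation. Its boundary value at $e^{i\theta}$, for $0<\theta<\pi$, is

$$
v(\theta)=\arg M\big(2\log\cot(\theta/2)+i\pi\big)\in(0,\pi).
$$

Hence $\gamma_j=\frac2\pi\int_0^\pi v(\theta)\sin(j\theta)\,d\theta$. Next,

$$
\cot\arg M(x+i\pi)=\frac{\mathbb E[e^{xX}\sin(\pi X)\cot(\pi X)]}{\mathbb E[e^{xX}\sin(\pi X)]}.
$$

The derivative in $x$ is the covariance of $X$ and $\cot(\pi X)$ under a reweighted law, so it is nonpositive. Therefore $v$ is nonincreasing, and $v/\pi$ is almost everywhere a mixture of indicators of intervals $(0,\alpha)$ with $0\le\alpha\le\pi$. So $\gamma_j$ is a mixture of the numbers $2(1-\cos j\alpha)/j\in[0,4/j]$.

**Markov paths.** We use a cone contraction argument. Put $\beta=\Gamma^{-2}e^{-\ell|\operatorname{Re}z|}$ and suppose that $|\operatorname{Im}z|\le\beta/(5\ell)$. Define

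$$
h_t(x)=\mathbb E[e^{z(X_{t+1}+\dots+X_N)}\mid\xi_t=x].
$$

We claim that for $t=N,N-\ell,\dots$ with $t\ge1$, the values of $h_t$ are nonzero and lie in a sector of opening $\pi/2$. This holds for $h_N=1$.

Suppose it holds for $h_{t+\ell}$. Multiply $h_t$ and $h_{t+\ell}$ by a common unimodular constant so that $|\arg h_{t+\ell}|\le\pi/4$. With $S=X_{t+1}+\dots+X_{t+\ell}$, set

$$
\tilde h(x)=\mathbb E[e^{S\operatorname{Re}z}h_{t+\ell}(\xi_{t+\ell})\mid\xi_t=x]=\int K(x,x')h_{t+\ell}(x')\,\mu_t(dx').
$$

The kernel $K$ is positive, and $\inf K/\sup K\ge\beta$.

The number $\tan\arg\tilde h(x)$ is the average of $\tan\arg h_{t+\ell}\in[-1,1]$ under the probability measure proportional to $K(x,\cdot)\operatorname{Re}h_{t+\ell}\,d\mu_t$. As $x$ varies, these measures all dominate $\beta$ times a common probability measure. So $\tan\arg\tilde h$ ranges over an interval of length at most $2(1-\beta)$. Consequently $\arg\tilde h$ ranges over an interval of length at most $2\arctan(1-\beta)\le\pi/2-\beta$.

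Also,

$$
|h_t-\tilde h|\le\sqrt2\,\ell\,|\operatorname{Im}z|\operatorname{Re}\tilde h\le\tfrac{\sqrt2}5\beta|\tilde h| .
$$

Hence $h_t\ne0$ and $|\arg(h_t/\tilde h)|\le\beta/2$, which proves the claim.

The induction ends at some $t\in[1,\ell]$. The integrand in $M_P(z)=\mathbb E[e^{z(X_1+\dots+X_t)}h_t(\xi_t)]$ is nonzero and lies in a sector of opening $\pi/2+1/5<\pi$. Thus $M_P(z)\ne0$, and a thin open rectangle around $[0,\bar\lambda]$ is zero-free.

**Networks.** We use the following theorem.

**Lemma 2** (Peters and Regts [17]). *For each $\Delta\ge3$ there is an open set $\mathcal U\subset\mathbb C$ containing $[0,a_c)$ such that $Z_G$ has no zero in $\mathcal U$ for any graph $G$ of maximum degree at most $\Delta$.*

If $ae^{\bar\lambda}<a_c$, then $z\mapsto ae^z$ maps a thin open rectangle around $[0,\bar\lambda]$ into $\mathcal U$. That rectangle is zero-free. ∎

### A.3 Proof of Theorem 2

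Apply Theorem 1 with $\delta=\rho^k/k$. The factor $\delta^{-1}\le(2/\rho)^k$ is absorbed into $C^k$. The failure event adds at most $\bar\lambda\delta$ to the expected error.

For independent components, $\rho=\tanh(\bar\lambda/4)$, and Lemma 1 gives $\sum_{j>k}|\gamma_j|\rho^j\le C\rho^k/k$. For a bounded domain, Carathéodory's inequality gives $|\gamma_j|\le2\sup_\Omega|z|$, so the sum is at most $C\rho^k$. ∎

## B Proof of fundamental hardness results

Both lower bounds use Le Cam's two-point inequality. If $y$ is admissible for $P,P'\in\mathcal P$, then

$$
\mathfrak M_n(\mathcal P)\ge\tfrac12|J_y(P)-J_y(P')|\,\big(1-\mathrm{TV}(P^{\otimes n},P'^{\otimes n})\big). \tag{5}
$$

We also use a direct consequence of (3). If $\lambda\in[0,\bar\lambda]$ and $y=f_P'(\lambda)$ is admissible for $P'$, then

$$
J_y(P')-J_y(P)\ge f_P(\lambda)-f_{P'}(\lambda). \tag{6}
$$

### B.1 Proof of Theorem 3

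**Construction.** Let $m=k+1\ge3$, $L=\lfloor N/m\rfloor$ and $\rho=\tanh(\bar\lambda/4)$. For $|s|\le1/2$, put

$$
\theta_j=\frac{\arccos(-s)+2\pi j}{m},\qquad p_j=\sin^2(\theta_j/2),\qquad j=1,\dots,m .
$$

A *block* consists of $m$ independent Bernoulli variables with means $p_j$. Let $P_s$ be the law of the total of $L$ independent blocks. The remaining $N-Lm$ components are zero.

With $u=e^\lambda$ and $w=\tanh(\lambda/4)$, we have

$$
1-p_j+p_ju=\frac{1-2w\cos\theta_j+w^2}{(1-w)^2}.
$$

Multiplying over $j$ gives the generating function of a block:

$$
g_s(u)=\frac{1+2sw^m+w^{2m}}{(1-w)^{2m}}
=\frac{(\sqrt u+1)^{2m}+(\sqrt u-1)^{2m}+2s(u-1)^m}{4^m}. \tag{7}
$$

Since $m\ge3$, the variance of a block is $\frac14\sum_j\sin^2\theta_j=m/8$.

**Fisher information.** For polynomials $A$ and $Q$ with coefficients $A_j$ and $Q_j\ge0$, write $\chi(A,Q)=\sum_jA_j^2/Q_j$, with $0/0=0$. This quantity is jointly convex and is decreasing in $Q$. The Fisher information of $P_s$ is $\mathcal I(s)=\chi(\partial_sg_s^L,g_s^L)$.

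Put $e_\pm(u)=(u\pm1)/2$. By (7) and $\binom{2m}{2j}\ge\binom mj$, we have $g_s\ge2^{-m}e_+^m$ coefficientwise. Also $\partial_sg_s=2^{1-m}e_-^m$.

A Bernoulli$(p)$ variable is a fair coin with probability $2\min(p,1-p)$ and a constant otherwise. Hence $g_s^{L-1}=\mathbb E[u^De_+^B]$, where $B$ counts the fair coins and $D$ is the sum of the constants. Here $B$ is a sum of independent indicators, and

$$
\mathbb EB\ge2(L-1)\frac m8\ge\frac N8 .
$$

By convexity,

$$
\mathcal I(s)\le4L^22^{-m}\,\mathbb E\,\chi(e_-^me_+^B,e_+^{B+m}).
$$

For fixed $B$, take $B+m$ independent uniform signs. The last $\chi$ is the second moment of the conditional expectation of the product of the first $m$ signs, given the sum of all signs. That conditional expectation is the average of the $\binom{B+m}m$ orthonormal products of $m$ distinct signs. Therefore

$$
\chi(e_-^me_+^B,e_+^{B+m})=\binom{B+m}m^{-1}=m\int_0^1x^{m-1}(1-x)^B\,dx .
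$$

Using $\mathbb E(1-x)^B\le e^{-xN/8}$, we obtain

$$
\mathcal I(s)\le4L^22^{-m}m!\,(8/N)^m\le64\,(4m/N)^{m-2}.
$$

For $0<s_0\le1/16$, integrating $\partial_s\sqrt{P_s}$ gives

$$
H^2:=\big\|\sqrt{P_{s_0}}-\sqrt{P_{-s_0}}\big\|_2^2\le s_0^2\sup_s\mathcal I(s)\le\tfrac14(4m/N)^{m-2}.
$$

By the hypothesis on $n$, the $n$-fold products are within total variation $\sqrt{nH^2}\le1/2$.

**Separation.** Write $f_\pm=f_{P_{\pm s_0}}$. We have $3/(4m)\le L/N\le1/m$. For $\lambda\in[0,\bar\lambda]$, formula (7) gives

$$
f_+(\lambda)-f_-(\lambda)\ge\frac{s_0w^m}m,\qquad |f_+'(\lambda)-f_-'(\lambda)|\le2s_0\rho^{m-1}.
$$

Tilting by $\lambda\ge0$ multiplies a Bernoulli variance by at least $e^{-\lambda}$. Hence $f_-''\ge e^{-\bar\lambda}/16$ on $[0,\bar\lambda]$.

Take $\lambda_1=(1-1/m)\bar\lambda$ and $y=f_+'(\lambda_1)$. Then

$$
f_-'(\bar\lambda)-y\ge\frac{\bar\lambda e^{-\bar\lambda}}{16m}-2s_0\rho^{m-1}.
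$$

Since $\sup_m m\rho^{m-1}<\infty$, we can fix $s_0=s_0(\bar\lambda)$ so that this is nonnegative for every $m$. Then $y$ is admissible for both laws.

By concavity, $\tanh(\lambda_1/4)\ge(1-1/m)\rho$. So (6) shows that the two stabilities differ by at least $s_0\rho^m/(4m)$. Now apply (5). ∎

### B.2 Proof of Proposition 1

We use two published results. The first is a weak form of the phase gadget theorem: see [20, Theorem 2.1] for activities near $a_c$, and [21, Section 4] or [11] for all $b>a_c$.

**Lemma 3** (Phase gadgets). *Let $\Delta\ge3$ and $b>a_c$. There are $0<q_-<q_+<1$ such that, for every $\eta>0$, the following exist for arbitrarily large $m$:*

- *a graph $H$ of maximum degree at most $\Delta$;*
- *disjoint sets $T^+,T^-$ of $m$ vertices each, called terminals, all of degree at most $\Delta-1$;*
- *a function $Y$, called the phase, from the independent sets of $H$ to $\{+,-\}$.*

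*Under the hard-core law on $H$ with activity $b$, every phase $s$ and every occupation pattern $\tau$ of the terminals satisfy*

$$
e^{-\eta m}Q_s(\tau)\le\mathbb P(Y=s,\ \text{terminal pattern}=\tau)\le e^{\eta m}Q_s(\tau).
$$

*Here $Q_s$ occupies the terminals independently, with probability $q_s$ on $T^+$ and $q_{-s}$ on $T^-$.*

The second says that there are $(3,6)$-regular parity-check codes with linear minimum distance.

**Lemma 4** (Gallager [12, Chapter 2]). *There is $\delta_0>0$ such that, for every large multiple $V$ of $3$, some matrix $A\in\mathbb F_2^{2V\times V}$ has three ones in each row, six ones in each column, and every set of at most $\delta_0V$ rows linearly independent.*

The image of $A$ has at most $2^V$ elements. A Hamming ball of radius $V/5$ in $\mathbb F_2^{2V}$ has at most $2^{0.94V}$ elements. Hence there is $t^\star\in\mathbb F_2^{2V}$ such that every $x$ violates at least $V/5$ of the equations $Ax=t^\star$.

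**Construction.** Define

$$
\kappa=\log\frac{(1-q_+q_-)^2}{(1-q_+^2)(1-q_-^2)}.
$$

This is positive, because the numerator exceeds the denominator by $(q_+-q_-)^2$. Fix an integer $K$ with $K\kappa>60\log(1+b)$. Take a gadget $H$, with $\eta$ and $m$ to be chosen below, and let $d=\lfloor m/(K+6)\rfloor$.

For $t\in\mathbb F_2^{2V}$, build a graph $G(t)$ in three steps.

1. *Variables.* For each variable $i$, take two copies $H_{i,0}$ and $H_{i,1}$ of $H$. Fix $Kd$ terminals in $T^+$ and $Kd$ in $T^-$. Join the two copies of each of these terminals by an edge, called a *link*.

2. *Equations.* For each equation of $Ax=t$, take $d$ copies of the following ten-vertex *connector*, which is the gadget of [4]. It has six outer vertices $(i,\epsilon)$, where $i$ is a variable of the equation and $\epsilon\in\mathbb F_2$. It has four inner vertices, one for each assignment $\sigma$ of these three variables that satisfies the equation. Join $\sigma$ to the three vertices $(i,\sigma_i)$.

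3. *Attachments.* Each variable $i$ occurs in $6d$ connectors. Assign to these connectors distinct unused terminals of $T^+$, in a way that does not depend on $t$. Join the vertex $(i,\epsilon)$ of each connector to the copy of its assigned terminal in $H_{i,\epsilon}$.

Connector vertices have degree three, and each terminal gains at most one edge. So $G(t)$ has maximum degree at most $\Delta$. It has $(2|H|+20d)V$ vertices.

**Small independent sets.** Let $U$ be a set of at most $\delta_0V$ equations. Let $G(t)[U]$ be the subgraph induced by all copies of $H$ together with the connectors of $U$. By Lemma 4, there is $x$ with $(Ax)_e=t_e$ for all $e\in U$. The maps

$$
H_{i,\epsilon}\to H_{i,\epsilon+x_i},\qquad(i,\epsilon)\mapsto(i,\epsilon+x_i),\qquad(\sigma_i)_i\mapsto(\sigma_i+x_i)_i
$$

form an isomorphism from $G(0)[U]$ to $G(t)[U]$. It sends each connector to the corresponding connector.

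Classify the independent sets of size $j\le\delta_0V$ by the exact set $U$ of equations whose connectors they meet. Necessarily $|U|\le j$, so the isomorphism gives a bijection for each class. Hence $G(0)$ and $G(t)$ have equally many independent sets of size $j$.

**The partition function at $b$.** Draw independent hard-core configurations with activity $b$ in the $2V$ copies of $H$. Then

$$
Z_{G(t)}(b)=Z_H(b)^{2V}\,\mathbb E[\Phi].
$$

Here $\Phi\ge0$ depends only on the terminals. It is the indicator that no link has both ends occupied, times the product over connectors of the total weight of their compatible independent sets.

For a phase vector $\mathbf s\in\{+,-\}^{2V}$, let $\Psi_t(\mathbf s)$ be the mean of $\Phi$ under the corresponding product of the measures $Q_s$. Summing over the $2^{2V}$ phase vectors and using Lemma 3,

$$
\Big|\log Z_{G(t)}(b)-2V\log Z_H(b)-\max_{\mathbf s}\log\Psi_t(\mathbf s)\Big|\le2V(\eta m+\log2). \tag{8}
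$$

No terminal is used twice, so $\Psi_t$ factors over links and connectors. The links of variable $i$ contribute $(1-q_+q_-)^{2Kd}$ if its two copies have opposite phases. They contribute $e^{-K\kappa d}$ times as much if the phases are equal. Each connector contributes a factor in $[1,(1+b)^{10}]$.

If the two copies of a variable have equal phases, flipping one of them increases $\log\Psi_t$ by at least $K\kappa d-60d\log(1+b)>0$. So at a maximum, all pairs have opposite phases. Encode such a phase vector by $x\in\mathbb F_2^V$, where $H_{i,x_i}$ is the copy in phase $+$.

We now compute the factor of one connector. Let $h_\pm=1+b(1-q_\pm)$. Fix the set $S$ of occupied inner vertices, which has weight $b^{|S|}$. Each outer vertex $(i,\epsilon)$ with no neighbor in $S$ contributes $h_+$ if $\epsilon=x_i$, and $h_-$ otherwise. Summing over $S$ gives the following totals.

| Size of $S$ | Total contribution |
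|---|---|
| $0$ | $(h_+h_-)^3$ |
| $1$, when $x$ satisfies the equation | $b(h_-^3+3h_-h_+^2)$ |
| $1$, when $x$ violates the equation | $b(h_+^3+3h_+h_-^2)$ |
| $2$ | $3b^2(h_++h_-)$ |
| $3$ or $4$ | $4b^3+b^4$ |

For size two, note that two distinct solutions agree in exactly one coordinate. The six pairs therefore leave each of the six outer vertices free exactly once.

So the factor takes one value $W_1$ when $x$ satisfies the equation and another value $W_0$ when it does not, with

$$
W_1-W_0=b(h_--h_+)^3>0 .
$$

The system $Ax=0$ is satisfiable, while every $x$ violates at least $V/5$ equations of $Ax=t^\star$. By (8),

$$
\log\frac{Z_{G(0)}(b)}{Z_{G(t^\star)}(b)}\ge V\Big[\frac d5\log\frac{W_1}{W_0}-4\eta m-4\log2\Big].
$$

The numbers $K$, $W_0$ and $W_1$ depend only on $b$ and $\Delta$. Choose $\eta$ small, and then $m$ large, so that the bracket is at least one. This fixes $H$ independently of $V$.

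Finally, let $V$ be the largest multiple of $3$ with $(2|H|+20d)V\le N/2$. Add isolated vertices to $G(0)$ and $G(t^\star)$ to obtain graphs $G_0$ and $G_1$ on $N$ vertices. This multiplies both independence polynomials by the same power of $1+z$, which preserves their ratio and the agreement of their low-order coefficients. Since $V\ge cN$ for large $N$, all three properties hold. ∎

### B.3 Proof of Theorem 4

Choose $\lambda_1\in(0,\bar\lambda)$ with $b=ae^{\lambda_1}>a_c$. Let $G_0,G_1$ be the graphs from Proposition 1. Let $P_0,P_1$ be their cost distributions at activity $a$, and write $f_j=f_{P_j}$.

**The laws are exponentially close.** By Lemma 2, there is a bounded open rectangle $\mathcal V\subset\mathcal U$ containing $[0,a]$. Let $\psi$ map the unit disc conformally onto $\mathcal V$, with $\psi(0)=0$.

The functions $\log Z_{G_j}(\psi(w))$ vanish at zero and have real part at most $CN$. By Carathéodory's inequality, their Taylor coefficients have modulus at most $CN$. By property 2 of Proposition 1, these coefficients agree through order $cN$. Hence, on any fixed compact subset of $\mathcal V$ and for large $N$,

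$$
|\log Z_{G_0}-\log Z_{G_1}|\le e^{-cN}. \tag{9}
$$

Fix $u_0\in(0,\pi)$ with $\{ae^{iu}:|u|\le u_0\}\subset\mathcal V$. The characteristic function of $P_j$ is $Z_{G_j}(ae^{iu})/Z_{G_j}(a)$. For $|u|\le u_0$, (9) shows that the two characteristic functions differ by at most $Ce^{-cN}$. For $u_0\le|u|\le\pi$, the isolated vertices bound the modulus of each by

$$
\Big|\frac{1+ae^{iu}}{1+a}\Big|^{N/2}\le e^{-cN}.
$$

Both laws are supported on $\{0,\dots,N\}$, so Fourier inversion gives $\mathrm{TV}(P_0,P_1)\le C(N+1)e^{-cN}$. After decreasing $c$, we have $\mathrm{TV}(P_0^{\otimes n},P_1^{\otimes n})\le1/2$ for all large $N$ and all $n\le e^{cN}$.

**The stabilities are separated.** Property 3 of Proposition 1, together with (9) at the point $a$, gives $f_0(\lambda_1)-f_1(\lambda_1)\ge c_1>0$. The isolated vertices give $f_1''\ge c_2>0$ on $[0,\bar\lambda]$. There are two cases.

Suppose first that $f_0'(\lambda_1)\le f_1'(\bar\lambda)$. Then $y=f_0'(\lambda_1)$ is admissible for both laws, and (6) gives a gap of at least $c_1$.

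Otherwise, put $\lambda_2=(\lambda_1+\bar\lambda)/2$ and consider the interval $[f_1'(\lambda_2),f_1'(\bar\lambda)]$. Its length is at least $c_2(\bar\lambda-\lambda_1)/2$. It lies below $f_0'(\lambda_1)$, so all its points are admissible for both laws. On this interval, $y\mapsto J_y(P_1)$ has slope at least $\lambda_2$, while $y\mapsto J_y(P_0)$ has slope at most $\lambda_1$. At one of the two endpoints, the stabilities therefore differ by at least $c_2(\bar\lambda-\lambda_1)^2/8$.

In either case, (5) gives $\mathfrak M_n(\mathcal P_N^{\rm net})\ge c$. ∎
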